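# On optimal two-sample testing when values may be missing for any reason

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Adams and Bodenham bounded the Wilcoxon–Mann–Whitney statistic over all values of the missing observations, and so obtained a test whose level holds under every missingness mechanism. We determine how much a test with this guarantee can detect. We prove bounds for a family of rank statistics and show that, up to rounding, one completion of the data attains all the lower bounds at once. The resulting test is valid at all sample sizes $n,m$ and is asymptotically minimax, including the constant. When the observed densities cross at most $K$ times and $K$ grows, it detects an excess of their integrated maximum over one as soon as that excess passes $\{K(1/n+1/m)\}^{1/2}$, and no valid test has a smaller threshold. The test does not need to know $K$. We also find the exact finite-sample limit on how much data a valid rank test can lose.

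## 1 Introduction

When nothing is known about why observations are missing, two samples can still be compared by asking whether every completion of the data would be significant. Zeng et al. (2024a) made this practical for the Wilcoxon–Mann–Whitney statistic by finding its range over all completions. Their bounds are attained, so they cannot be narrowed. Their test, however, cannot reject once 30% of each sample is missing, and it is not consistent against differences in scale between symmetric distributions. This leaves open which statistic should be bounded, and how well any test with the same guarantee can do.

We answer both questions. Theorem 3.3 gives bounds for a family of penalised rank statistics, each computable in one pass through the sorted data. Theorem 3.5 turns them into a test with finite-sample guarantees on level and power. Our principal result, Theorem 3.6, shows that this test attains the exact minimax detection threshold among all tests that are valid under arbitrary missingness, whether or not they use ranks.

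The completion approach has since been applied to the maximum mean discrepancy, Spearman's footrule and the Ansari–Bradley statistic (Zeng et al., 2024b, 2025a,b). Li et al. (2025) use worst-case imputation in randomisation tests. To our knowledge, this literature contains no minimax result.

The population quantity that governs the problem is known. Two observed densities can come from a common distribution exactly when their maximum integrates to at most one (Manski, 2003; Kitagawa, 2008). Kitagawa gives an asymptotic bootstrap test of this inequality for independent units.

For complete data, Diakonikolas et al. (2015) showed that densities with $K\le N^{4/5}$ crossings can be distinguished from $N$ observations at distance of order $K^{1/4}N^{-1/2}$. Theorem 3.6 shows that even a vanishing proportion of missing values can raise this to order $K^{1/2}N^{-1/2}$. A similar change of rate is known, up to logarithmic factors, in tolerant testing (Canonne et al., 2022; Kania et al., 2025). Our lower bound uses a coupling in place of moment matching, and it gives the constant.

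Section 2 sets out the problem, Section 3 states the results and Section 4 gives numerical comparisons. Proofs are in the Supplementary Material.

## 2 Background

### 2.1 Bounds for the Wilcoxon–Mann–Whitney statistic

Let $X$ and $Y$ be multisets of $n$ and $m$ real numbers, of which only the sub-multisets $X'$ and $Y'$, of sizes $n'$ and $m'$, are observed. A *completion* is any pair of multisets of sizes $n,m$ containing $X',Y'$. Throughout,
$$N=n+m,\qquad \sigma^2=1/n+1/m,\qquad \ell(a)=\{\log(1/a)/2\}^{1/2},$$
and $\Phi$ is the standard normal distribution function.

For distinct values, let $W(X,Y)$ count the pairs with $x>y$. The main theorem of Zeng et al. (2024a) is
$$W(X',Y')\le W(X,Y)\le W(X',Y')+nm-n'm'. \tag{1}$$
Their test rejects when this interval lies in one tail of the null distribution. Suppose proportions $s$ and $t$ are missing completely at random, and put $p_1=\mathrm{pr}(X_1<Y_1)$. They show that the power tends to one or zero according as $(1-s)(1-t)\max(p_1,1-p_1)$ is above or below $1/2$.

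### 2.2 Mechanisms, valid tests and alternatives

A *mechanism* is any rule, possibly random and depending on all the data, that selects $X'\subset X$ and $Y'\subset Y$. A test $\phi(X',Y')\in[0,1]$, which may depend on $n$ and $m$, is *valid* at level $\alpha\in(0,1)$ if $E\phi\le\alpha$ under every mechanism whenever the $N$ values are independent and identically distributed. With exact critical values, the test based on (1) has this guarantee for continuous data.

Power is evaluated with independent units. Each unit of the first sample is observed in a set $B$ with probability $P(B)$, and is missing with probability $s=1-P(\mathbb R)$. For the second sample we write $Q$ and $t$. If values from $F$ and $G$ are missing completely at random, then $P=(1-s)F$ and $Q=(1-t)G$. Writing $p,q$ for densities with respect to a common measure, the *excess* is
$$\delta(P,Q)=\int\max(p,q)-1=\sup_{A}\{P(A)+Q(A^c)\}-1 .$$

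Let $\mathcal A$ be the algebra of finite unions of intervals $(a,b]\cap\mathbb R$, where $-\infty\le a\le b\le\infty$, and let $|\partial A|$ count the boundary points of $A$. Define $\delta_K(P,Q)$ by restricting the supremum to $A\in\mathcal A$ with $|\partial A|\le K$. The densities *cross at most $K$ times* if, for some such set, $p\ge q$ on $A$ and $p\le q$ on $A^c$. In that case $\delta_K=\delta$.

## 3 Main results

### 3.1 Penalised rank statistics with missing data

For finitely supported measures $\mu,\nu$ and $\gamma\ge0$, define
$$T_\gamma(\mu,\nu)=\max_{A\in\mathcal A}\{\mu(A)+\nu(A^c)-\gamma|\partial A|\}-1 .$$
This is nondecreasing in both measures. We write $T_\gamma(X',Y')$ when $\mu$ puts mass $1/n$ on each point of $X'$ and $\nu$ puts mass $1/m$ on each point of $Y'$. The denominators are always the full sample sizes. For complete data, $T_\gamma(X,Y)=0$ exactly when the Kolmogorov–Smirnov distance is at most $\gamma$.

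The statistic is a form of truncated variation, and the first lemma is a discrete version of the known link between truncated variation and reflection (Łochowski, 2013).

**Lemma 3.1.** Let $\mu,\nu$ have masses $\mu_i,\nu_i$ at $z_1<\dots<z_M$ and no mass elsewhere. Starting from $r_0=0$, put
$$u_i=(r_{i-1}+\mu_i-\nu_i-\gamma)_+,\qquad d_i=(-r_{i-1}-\mu_i+\nu_i-\gamma)_+,$$
$$r_i=r_{i-1}+\mu_i-\nu_i-u_i+d_i .$$
Then
$$T_\gamma(\mu,\nu)=\max\Big\{\sum_i(\mu_i+d_i),\ \sum_i(\nu_i+u_i)\Big\}-1,$$
and every $u_i$ and $d_i$ is nonincreasing in $\gamma$.

**Proposition 3.2.** Let $\mu,\nu$ be finitely supported, each with mass at most one. There are finitely supported probability measures $\mu^*\ge\mu$ and $\nu^*\ge\nu$ such that $T_\gamma(\mu^*,\nu^*)=\max\{0,T_\gamma(\mu,\nu)\}$ for every $\gamma\ge0$.

**Theorem 3.3.** For every completion $(X,Y)$, with or without ties, and every $\gamma\ge0$,
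$$\max\{0,T_\gamma(X',Y')\}\le T_\gamma(X,Y)\le T_\gamma(X',Y')+\frac{n-n'}{n}+\frac{m-m'}{m}. \tag{2}$$

(a) The upper bound is attained whenever $T_\gamma(X',Y')>0$.

(b) If $n=m$, one completion attains the lower bound for all $\gamma\in\{0,1/n,2/n,\dots\}$ simultaneously.

(c) For any $n,m$, one completion satisfies $T_{\gamma+1/\min(n,m)}(X,Y)\le\max\{0,T_\gamma(X',Y')\}$ for all $\gamma\ge 0$.

### 3.2 A test that needs no imputation

To use (2) we need the null behaviour of $T_\gamma$ for complete data. The factor $1/4$ in the first term below produces the optimal constant.

**Proposition 3.4.** If the $N$ values are independent and identically distributed, then for $\gamma>0$ and $a\in(0,1)$,
$$\mathrm{pr}\Big\{T_\gamma(X,Y)>\frac{\sigma^2}{4\gamma}+\frac{\gamma}{4}+\sigma\ell(a)\Big\}\le a .$$

Put $\alpha_K=\alpha/\{K(K+1)\}$. Let $v_1=0$, and let $\gamma_1$ be the smallest number that the complete-data Kolmogorov–Smirnov distance exceeds with probability at most $\alpha/2$ under a continuous null distribution. For $K\ge2$ let
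$$\gamma_K=\frac{\sigma}{(4K+1)^{1/2}},\qquad v_K=\frac{\sigma^2}{4\gamma_K}+\frac{\gamma_K}{4}+\sigma\ell(\alpha_K).$$
The proposed test rejects exactly when the following holds.

**Condition 1.** $T_{\gamma_K}(X',Y')>v_K$ for some $K\ge1$.

Since $T_\gamma\le1$, and $v_K\ge1$ for $K\ge N$, the condition can be checked in $O(N^2)$ operations.

**Theorem 3.5.** For all $n,m$, the proposed test is valid at level $\alpha$. For $\beta\in(0,1)$, its power against $(P,Q)$ is at least $1-\beta$ if, for some $K\ge1$,
$$\delta_K(P,Q)>\sigma\{(K+1/4)^{1/2}+\ell(\alpha_K)+\ell(\beta)\}. \tag{3}$$

### 3.3 The exact detection threshold

Let $\mathcal C_K(\rho)$ consist of the pairs $(P,Q)$ with masses $1-s$ and $1-t$ that have Lebesgue densities crossing at most $K$ times and satisfy $\delta(P,Q)\ge\rho$. The quantities $K,s,t$ may depend on $N$.

**Theorem 3.6.** Let $N\to\infty$ with $n/N$ bounded away from $0$ and $1$, and suppose that
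$$K\to\infty,\qquad \frac{K\log^2N}{N}\to0,\qquad \frac{K\log N}{N\min(s,t)^2}\to0,\qquad \limsup\max(s,t)<\frac12 .$$
Put $\rho_N=\{K(1/n+1/m)\}^{1/2}$ and fix $\alpha,\varepsilon\in(0,1)$.

(a) The power of the proposed test tends to one uniformly over $\mathcal C_K\{(1+\varepsilon)\rho_N\}$.

(b) Every sequence of valid level-$\alpha$ tests $\phi_N$, even one that uses $K$, $s$ and $t$, satisfies
$$\limsup_{N\to\infty}\ \inf_{(P,Q)\in\mathcal C_K\{(1-\varepsilon)\rho_N\}}E_{P,Q}\,\phi_N\le\alpha .$$

The theorem covers all fixed $s,t\in(0,1/2)$, and also proportions tending to zero. Every alternative in (b) can arise from data that are missing completely at random.

**Remark 3.7.** For fixed $K\ge1$ and fixed $s,t\in(0,1/2)$, the test has the optimal order. By (3), it is consistent when $\rho/\sigma\to\infty$. Section S4 shows that the conclusion of (b) holds for $\mathcal C_K(\rho)$ when $\rho/\sigma\to0$. We do not determine the constant in this case.

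**Remark 3.8.** Part (b) uses validity under all mechanisms, including those that depend on the whole sample. It does not apply to tests that are valid only when units go missing independently. We also do not claim that the proposed test is more powerful than the one based on (1) at every sample size.

### 3.4 Limits on the amount of missing data

**Corollary 3.9.** Fix $(P,Q)$. If $\delta(P,Q)>0$, the power of the proposed test tends to one as $n,m\to\infty$. Otherwise every valid test has power at most $\alpha$.

The second assertion is the criterion of Manski and Kitagawa. Suppose a proportion $s$ of both samples is missing completely at random, and $F,G$ are at total variation distance $d$. Then $\delta=(1-s)(1+d)-1$, so the test is consistent exactly when $s<d/(1+d)$.

Zeng et al. (2024a) found the counts $n',m'$ at which their test is able to reject. The next result answers the same question for all rank tests. For distinct observed values, a rank test is one that depends only on the order of the labels.

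**Proposition 3.10.** A valid nonrandomised rank test that rejects for some distinct observed values with counts $n',m'$ exists if and only if
$$\binom Nn^{-1}\sum_{j\ge n'}\binom{n'+m-m'}{j}\binom{m'+n-n'}{n-j}\le\alpha . \tag{4}$$

The left side is the one-sided $p$-value of Fisher's exact test for the table with rows $(n',n-n')$ and $(m-m',m')$.

**Example 3.11.** Take $n=m=100$, $n'=m'$ and $\alpha=0.05$. The test based on (1) can reject with at most 23 values missing from each sample. The proposed test has $\gamma_1=0.20$ and can reject with 39 missing. The limit given by (4) is 43.

## 4 Numerical examples

The numbers in this section are computed from the formulae above. The table gives the proportion, missing completely at random from both samples, below which each test is consistent when $F=\mathrm N(0,1)$.

| $G$ | Test based on (1) | Proposed test |
|---|---|---|
| $\mathrm N(0.5,1)$ | 11.5% | 16.5% |
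| $\mathrm N(1,1)$ | 18.9% | 27.7% |
| $\mathrm N(2,1)$ | 26.3% | 40.6% |
| $\mathrm N(3,1)$ | 28.7% | 46.4% |
| $\mathrm N(0,9)$ | 0% | 32.6% |

At level $0.05$, inequality (3) with $K=1$ guarantees power at least $0.9$ for a shift of 1 with 20% missing when $n=m=2300$. It gives the same guarantee for a shift of 2 with 30% missing when $n=m=800$. For both combinations of shift and proportion, Zeng et al. (2024a, Table 1) report power $0.00$ at every tabulated sample size up to $10000$.

# Supplementary Material

## S1 Proofs for Section 3.1

### S1.1 Proof of Lemma 3.1

Give $z_i$ the sign $e_i=+$ if $z_i\in A$, and $e_i=-$ otherwise. Then $T_\gamma+1$ is the maximum over sign sequences of the score
$$\sum_{e_i=+}\mu_i+\sum_{e_i=-}\nu_i-\gamma\,\#\{i:e_i\ne e_{i+1}\}.$$
Let $f_i^\pm$ be the best score of the first $i$ points when changes are counted in the extended sequence $(e_1,\dots,e_i,\pm)$. Then $f_0^\pm=0$ and
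$$f_i^+=\max(f_{i-1}^++\mu_i,\ f_{i-1}^-+\nu_i-\gamma),\qquad f_i^-=\max(f_{i-1}^-+\nu_i,\ f_{i-1}^++\mu_i-\gamma).$$
By induction,
$$f_i^+=\sum_{j\le i}(\mu_j+d_j),\qquad f_i^-=\sum_{j\le i}(\nu_j+u_j),\qquad f_i^+-f_i^-=r_i. \tag{S1}$$
The formula follows because $T_\gamma+1=\max(f_M^+,f_M^-)$.

Now let $\gamma'>\gamma$, and use primes for the recursion at $\gamma'$. The number $r_i$ is the median of $-\gamma$, $r_{i-1}+\mu_i-\nu_i$ and $\gamma$. The median is 1-Lipschitz in the maximum norm, so $|r_i'-r_i|\le\gamma'-\gamma$ by induction. Hence $\pm r'_{i-1}-\gamma'\le\pm r_{i-1}-\gamma$, which gives $u_i'\le u_i$ and $d_i'\le d_i$. ∎

### S1.2 Proof of Proposition 3.2

The function $\gamma\mapsto T_\gamma(\mu,\nu)$ is a maximum of finitely many nonincreasing affine functions, and $T_1\le0$. Let $\tau$ be the least $\gamma\ge0$ with $T_\gamma\le0$.

If $\tau=0$, then $\sum_i\max(\mu_i,\nu_i)\le1$. Take $\mu^*=\nu^*$ to be a finitely supported probability measure dominating both $\mu$ and $\nu$.

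Suppose $\tau>0$. Constant sign sequences score at most one, so some nonconstant sequence scores exactly one at $\gamma=\tau$. Fix $k$ such that this sequence has $e_k\ne e_{k+1}$.

For $\gamma\le\tau$, run the recursion from left to right over $z_1,\dots,z_k$, and separately from right to left over $z_M,\dots,z_{k+1}$. Let $f^\pm$ and $g^\pm$ be the final scores of the two passes. Let $\mu^\gamma,\nu^\gamma$ have masses $\mu_i+d_i$ and $\nu_i+u_i$, with $d_i,u_i$ taken from these passes.

Inserting a freely chosen sign between positions $k$ and $k+1$ does not alter the best score. With (S1), this gives
$$T_\gamma(\mu,\nu)+1=\max(f^++g^+,\ f^-+g^-)=\max\{\mu^\gamma(\mathbb R),\nu^\gamma(\mathbb R)\}. \tag{S2}$$
Applied to $(\mu^\gamma,\nu^\gamma)$, the two passes produce the same $r_i$ and add no further mass. Therefore (S2) also gives
$$T_\gamma(\mu^\gamma,\nu^\gamma)=T_\gamma(\mu,\nu). \tag{S3}$$

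At $\gamma=\tau$ the chosen optimal sequence changes sign at $k$, so either sign can be inserted there at no cost. Both terms in (S2) then equal one. Thus $\mu^*=\mu^\tau$ and $\nu^*=\nu^\tau$ are probability measures.

For $\gamma\le\tau$, Lemma 3.1 gives $\mu\le\mu^*\le\mu^\gamma$ and $\nu\le\nu^*\le\nu^\gamma$. Monotonicity and (S3) yield $T_\gamma(\mu^*,\nu^*)=T_\gamma(\mu,\nu)$. For $\gamma>\tau$, we have $0\le T_\gamma(\mu^*,\nu^*)\le T_\tau(\mu^*,\nu^*)=0$. ∎

### S1.3 Proof of Theorem 3.3

Completing the data increases $\mu(A)+\nu(A^c)$ by an amount between zero and $(n-n')/n+(m-m')/m$. Taking $A=\mathbb R$ shows that $T_\gamma(X,Y)\ge0$. This proves (2).

If $T_\gamma(X',Y')>0$, a maximising set $A$ is neither empty nor $\mathbb R$. Placing the missing values of $X$ in $A$ and those of $Y$ in $A^c$ proves (a).

Apply Proposition 3.2 to the observed measures, and let $F^*,G^*$ be the distribution functions of $\mu^*,\nu^*$. Let $\bar\mu,\bar\nu$ have distribution functions $\lfloor nF^*\rfloor/n$ and $\lfloor mG^*\rfloor/m$. Each $n\bar\mu_i$ is the floor or ceiling of $n\mu_i^*$, so it is at least the integer $n\mu_i$. The same holds for $\bar\nu$. Hence $(\bar\mu,\bar\nu)$ is a completion.

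For probability measures, $\mu(A)+\nu(A^c)-1$ is a signed sum of the differences of their distribution functions at the boundary points of $A$. Rounding changes each difference by at most $1/\min(n,m)$. This proves (c).

For (b), let $n=m$ and let $n\gamma$ be an integer. If $\gamma<\tau$, the masses of $n\mu^\gamma$ and $n\nu^\gamma$ are integers. Hence $\bar\mu\le\mu^\gamma$ and $\bar\nu\le\nu^\gamma$, and (S3) shows that the lower bound is attained. If $\gamma\ge\tau$, then $|F^*-G^*|\le\gamma$, because $T_\gamma(\mu^*,\nu^*)=0$. Taking floors preserves this bound, so $T_\gamma(\bar\mu,\bar\nu)=0$. ∎

## S2 Proofs for Section 3.2

We use the bounded differences inequality (McDiarmid, 1989). If changing the $i$th of several independent variables changes $f$ by at most $c_i$, then each of $\mathrm{pr}(f-Ef\ge x)$ and $\mathrm{pr}(f-Ef\le-x)$ is at most $\exp(-2x^2/\sum c_i^2)$ for $x>0$. In both applications below, $c_i$ is $1/n$ or $1/m$, and $\sum c_i^2=\sigma^2$.

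### S2.1 Proof of Proposition 3.4

Breaking ties at random can only increase $T_\gamma$, so we may assume that the common distribution is continuous. The ordered labels then form a uniformly random arrangement. The steps $\xi_i=\mu_i-\nu_i$ equal $1/n$ or $-1/m$, with $\sum\xi_i=0$ and $\sum\xi_i^2=\sigma^2$. Since $\sum d_i-\sum u_i=r_N$, Lemma 3.1 gives
$$T_\gamma(X,Y)=\tfrac12\sum_i(u_i+d_i)+\tfrac12|r_N|. \tag{S4}$$

We next use a second-moment argument, in the spirit of the martingale bounds of Dubins et al. (2009). We have $|r_{i-1}+\xi_i|=|r_i|+u_i+d_i$, and $|r_i|=\gamma$ whenever $u_i+d_i>0$. Hence $(r_{i-1}+\xi_i)^2\ge r_i^2+2\gamma(u_i+d_i)$. Summing gives
$$r_N^2+2\gamma\sum_i(u_i+d_i)\le\sigma^2+2\sum_ir_{i-1}\xi_i. \tag{S5}$$

Condition on label $i$ being $X$, and change a uniformly chosen $Y$ among the other labels to $X$. Those labels then have their conditional law given that label $i$ is $Y$. Since $r_{i-1}$ is nondecreasing in every earlier step,
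$$E(r_{i-1}\xi_i)=N^{-1}\{E(r_{i-1}\mid\xi_i>0)-E(r_{i-1}\mid\xi_i<0)\}\le0 .$$
Combining this with (S4) and (S5),
$$E\,T_\gamma(X,Y)\le\frac{\sigma^2}{4\gamma}+E\Big(\frac{|r_N|}{2}-\frac{r_N^2}{4\gamma}\Big)\le\frac{\sigma^2}{4\gamma}+\frac{\gamma}{4}.$$
The bounded differences inequality completes the proof. ∎

### S2.2 Proof of Theorem 3.5

By (2), under any mechanism Condition 1 implies that $T_{\gamma_K}(X,Y)>v_K$ for some $K$. Under the null hypothesis the $K$th event has probability at most $\alpha_K$. For $K\ge2$ this is Proposition 3.4. For $K=1$ it follows from the definition of $\gamma_1$, after breaking ties. Validity follows from $\sum\alpha_K=\alpha$.

For every $K$,
$$K\gamma_K+v_K\le\sigma\{(K+1/4)^{1/2}+\ell(\alpha_K)\}. \tag{S6}$$
For $K\ge2$ this is an identity. For $K=1$, the Kolmogorov–Smirnov distance is at most $T_\gamma(X,Y)+\gamma$, and Proposition 3.4 with $\gamma=\sigma/\sqrt5$ gives (S6).

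Under (3), choose $A$ with $|\partial A|\le K$ such that $P(A)+Q(A^c)-1$ exceeds the right side of (3). With probability at least $1-\beta$, the observed measures satisfy
$$\mu(A)+\nu(A^c)\ge P(A)+Q(A^c)-\sigma\ell(\beta).$$
On this event, (S6) gives $T_{\gamma_K}(X',Y')>v_K$. ∎

## S3 Proof of Theorem 3.6

Part (a) follows from (3), because $\ell(\alpha_K)=O\{(\log K)^{1/2}\}$ and we may choose $\beta$ with $\ell(\beta)=\varepsilon K^{1/2}/2$.

For (b), we construct a null sample that contains, with probability tending to one, a sample from a random member of the alternative class. The alternative follows the chance fluctuations of the null sample.

### S3.1 Two lemmas

The first lemma is a random-walk version of the decomposition of Brownian motion at its $h$-extrema (Neveu and Pitman, 1989).

**Lemma S3.1.** Let $\xi_1,\xi_2,\dots$ be independent standard normal variables and let $\varepsilon\in(0,1)$. There is a constant $C\ge1$ with the following property. For each $K$, with $J=\lceil CK\rceil$, there are signs $e_1,\dots,e_J\in\{-1,1\}$, determined by $(\xi_j)_{j\ge1}$ and having at most $K$ changes, such that almost surely as $K\to\infty$,
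$$\frac1J\sum_{j\le J}e_j\to0,\qquad \liminf\frac{\sum_{j\le J}e_j\xi_j}{2(KJ)^{1/2}}\ge1-\frac\varepsilon2 .$$

*Proof.* Fix $\theta>0$ with $\theta/(\theta+2)\ge1-\varepsilon/2$. Let $S_k$ be the partial sums, with $S_0=D_0=0$, and put
$$D_k=\max_{0\le i\le k}S_i-S_k=(D_{k-1}-\xi_k)_+,\qquad R=\min\{k:D_k\ge\theta\}.$$

Let $\xi$ be standard normal and $y\ge0$. By log-concavity of the normal tail, the law of $\xi-y$ given $\xi>y$ is stochastically smaller than that of $|\xi|$. It follows that $D_R-\theta$ is stochastically smaller than $|\xi|$, so $E(D_R+1)^2\le(\theta+2)^2$. It also follows that $O=(\xi-y)_+$ satisfies
$$EO^2=2\int_y^\infty E(\xi-x)_+\,dx\le2\int_y^\infty\mathrm{pr}(\xi>x)\,dx=2EO .$$
The identity $\{(y-\xi)_++1\}^2=(y-\xi+1)^2+2O-O^2$ now shows that $(D_k+1)^2-k$ is a submartingale. Since $D_{R\wedge k}\le D_R$, optional stopping gives $C:=ER\le(\theta+2)^2$.

Call $1,\dots,R$ the first stretch. Assign the sign $+1$ up to the time at which $S_0,\dots,S_R$ is largest, and $-1$ afterwards. The stretch contributes $S_R+2D_R$ to $\sum e_j\xi_j$. By Wald's identity, this has mean at least $2\theta$.

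Form the second stretch from the negatives of the subsequent variables and reverse its signs. Continue alternately for $K$ stretches, and keep the sign constant thereafter. Each stretch adds at most one sign change.

The lengths of the stretches are independent and identically distributed. So are their contributions to $\sum e_j\xi_j$ and, up to an alternating sign, their contributions to $\sum e_j$. By the strong law, the $K$th stretch ends at time $CK+o(K)$. At that time $\sum e_j=o(K)$ and $\sum e_j\xi_j\ge\{2\theta-o(1)\}K$. The indices between that time and $J$ contribute $o(K)$ to both sums, by the strong law for $|\xi_j|$. Finally, $(KJ)^{1/2}\le\{\theta+2+o(1)\}K$. ∎

Let $\Pi(a,z)$ be the $\Phi(z)$-quantile of the Poisson distribution with mean $a$. If $Z$ is standard normal, then $\Pi(a,Z)$ is Poisson with mean $a$.

**Lemma S3.2.** If $a_N/\log N\to\infty$, then uniformly over $a\ge a_N$ and $|z|\le2(\log N)^{1/2}$,
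$$\Pi(a,z)=a+a^{1/2}z+O(\log N).$$

*Proof.* We use the quantile inequality of Komlós et al. (1975), as stated by Mason and Zhou (2012), for sums of independent Poisson variables of mean one. It provides constants $c_1,c_2>0$ such that, for positive integers $a$,
$$|\Pi(a,z)-a-a^{1/2}z|\le c_1[1+\{\Pi(a,z)-a\}^2/a]\quad\text{whenever }|\Pi(a,z)-a|\le c_2a .$$
For large $N$, Bernstein's inequality bounds the probability of a Poisson deviation exceeding $4(a\log N)^{1/2}$ by $2N^{-6}$. This is less than $\Phi\{-2(\log N)^{1/2}\}$. Thus $|\Pi(a,z)-a|\le4(a\log N)^{1/2}$ in the stated range, and the claim follows for integer $a$. Monotonicity of $\Pi$ in $a$ gives the general case. ∎

### S3.2 Proof of part (b)

Write $\lambda=n/N$, $\bar\lambda=m/N$ and $\kappa=(\lambda\bar\lambda)^{-1/2}$, so that $\rho_N=\kappa(K/N)^{1/2}$. Take $J$, $(\xi_j)$ and $(e_j)$ from Lemma S3.1, and put $L=N/J$. The assumptions give
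$$L/\log^2N\to\infty,\qquad \{(\log N)/L\}^{1/2}=o\{\min(s,t)\}.$$
Since also $J\to\infty$, we can choose $\eta>0$ with
$$\eta L^{1/2}\to0,\qquad \eta L/\log N\to\infty,\qquad \eta N^{1/2}\to\infty. \tag{S7}$$
All distributions below are supported on $(0,J]$ and are uniform within each cell $I_j=(j-1,j]$. Call a cell positive or negative according to $e_j$. Let $A$ be the union of the positive cells, and let $J_\pm$ be the numbers of cells of each kind. Then $J_\pm/J\to1/2$.

*Step 1: Gaussian variables.* Take further independent standard normal variables $\zeta_j,\zeta_j',\chi_j$, and set
$$U_j=\frac{\zeta_j}{\lambda^{1/2}}+\frac{\zeta'_j}{\bar\lambda^{1/2}}+\bar\lambda\kappa\xi_j,\qquad V_j=\frac{\zeta_j}{\lambda^{1/2}}+\frac{\zeta'_j}{\bar\lambda^{1/2}}-\lambda\kappa\xi_j .$$
With $\omega^2=\kappa^2-1$, these have variances $\omega^2+1/\lambda$ and $\omega^2+1/\bar\lambda$, and covariance $\omega^2$. After enlarging the probability space, we can therefore also write
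$$U_j=\omega Z_{0j}+Z_{1j}/\lambda^{1/2},\qquad V_j=\omega Z_{0j}+Z_{2j}/\bar\lambda^{1/2},$$
where the $3J$ variables $Z_{ij}$ are mutually independent and standard normal.

With probability tending to one, all $7J$ standard normal variables indexed by $j\le J$ are at most $2(\log N)^{1/2}$ in absolute value. The estimates for individual cells below are made on this event and are uniform in $j$.

*Step 2: the null counts.* Put
$$h_j=\max\{1,\ L(1-\eta)+\omega L^{1/2}Z_{0j}\},\qquad a_j=\Pi(\lambda h_j,Z_{1j}),\qquad b_j=\Pi(\bar\lambda h_j,Z_{2j}).$$
Given $h=(h_j)$, the counts are independent Poisson variables. Since $h_j^{1/2}=L^{1/2}+O\{(\log N)^{1/2}\}$, Lemma S3.2 gives
$$\begin{aligned}a_j&=\lambda\{L(1-\eta)+L^{1/2}U_j\}+O(\log N),\\ b_j&=\bar\lambda\{L(1-\eta)+L^{1/2}V_j\}+O(\log N).\end{aligned} \tag{S8}$$

*Step 3: the alternative.* Define
$$\begin{aligned}NP(I_j)&=L(1-3\eta)+L^{1/2}(U_j-\zeta_j/\lambda^{1/2})&&\text{on positive cells},\\ NQ(I_j)&=L(1-3\eta)+L^{1/2}(V_j-\zeta'_j/\bar\lambda^{1/2})&&\text{on negative cells}.\end{aligned} \tag{S9}$$
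Share the remaining $P$-mass, $1-s-P(A)$, equally among the negative cells. Share the remaining $Q$-mass, $1-t-Q(A^c)$, equally among the positive cells.

Each mass in (S9) equals $J^{-1}[1+o\{\min(s,t)\}]$. Moreover, $P(A)=J_+/J+O_p(L^{-1/2})$ and $Q(A^c)=J_-/J+O_p(L^{-1/2})$. Hence
$$\begin{aligned}JP(I_j)&=1-\{2+o_p(1)\}s&&\text{on negative cells},\\ JQ(I_j)&=1-\{2+o_p(1)\}t&&\text{on positive cells}.\end{aligned} \tag{S10}$$
With probability tending to one, all masses are therefore positive and $P(I_j)-Q(I_j)$ has sign $e_j$ for every $j$. The densities then cross at most $K$ times, and $\delta(P,Q)=P(A)+Q(A^c)-1$.

Inside the brackets multiplying $L^{1/2}$ in (S9), the coefficient of $\kappa\xi_j$ is $e_j/2+(1/2-\lambda)$. Given $(\xi_j)$, the other terms there are independent and centred, with bounded variances. Thus
$$\delta(P,Q)=\frac{\kappa L^{1/2}}{2N}\sum_{j\le J}e_j\xi_j+O_p(N^{-1/2})-3\eta\ \ge\ \{1-\varepsilon/2-o_p(1)\}\rho_N,$$
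by Lemma S3.1 and (S7). So $(P,Q)\in\mathcal C_K\{(1-\varepsilon)\rho_N\}$ with probability tending to one. When this fails, replace $(P,Q)$ by a fixed member of that class that is uniform within cells.

Let $\mathcal G$ be generated by all the $\xi_j$, the $\zeta_j'$ of positive cells and the $\zeta_j$ of negative cells. The pair $(P,Q)$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_j$ of positive cells, the $\zeta_j'$ of negative cells and all the $\chi_j$ remain independent and standard normal.

*Step 4: the alternative counts.* Set
$$a_j'=\Pi\{n(1+\eta)P(I_j),\,x_j\},\qquad b_j'=\Pi\{m(1+\eta)Q(I_j),\,y_j\},$$
where $(x_j,y_j)$ is $(\zeta_j,\chi_j)$ on positive cells and $(\chi_j,\zeta_j')$ on negative cells. Given $\mathcal G$, these counts are independent Poisson variables.

On a positive cell, (S9) and Lemma S3.2 give
$$a_j'=\lambda\{L(1-2\eta)+L^{1/2}U_j\}+O(\log N).$$
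By (S7) and (S8), $a_j-a_j'=\lambda\eta L+O(\log N)>0$. On the same cell, (S8), (S10) and Lemma S3.2 give $b_j-b_j'=\{2+o_p(1)\}\bar\lambda Lt$. Negative cells are symmetric. Therefore
$$\mathrm{pr}(a_j'\le a_j\text{ and }b_j'\le b_j\text{ for all }j)\to1. \tag{S11}$$

*Step 5: samples of the required sizes.* In each cell draw a sequence of independent uniform points, independently of everything so far. Put the first $a_j$ points in $\tilde X$ and the first $a_j'$ in $\tilde X'$. Construct $\tilde Y,\tilde Y'$ from $b_j,b_j'$ in the same way, using new sequences.

Define $H$ by $H(I_j)=h_j/\sum_ih_i$. Given $h$ and their sizes, $\tilde X$ and $\tilde Y$ are independent samples from $H$. Bring them to sizes $n$ and $m$ by adding independent draws from $H$, or by discarding points at random, and call the results $X,Y$. Given $h$, this is a null sample. The original sizes are $n(1-\eta)+O_p(N^{1/2})$ and $m(1-\eta)+O_p(N^{1/2})$. By (S7), with probability tending to one nothing is discarded.

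Given $\mathcal G$, the set $\tilde X'$ is a Poisson process with intensity $n(1+\eta)P$. Adjoin an independent Poisson number of missing units, with mean $n(1+\eta)s$. The total number of units is Poisson with mean $n(1+\eta)$. Given that number, the units are independent with the law described in Section 2.2. Retain $n$ of them at random, adding fresh units if there are too few, and let $X'$ be the observed values retained. Construct $Y'$ likewise. Given $\mathcal G$, the pair $(X',Y')$ has exactly the law determined by $(P,Q)$. By (S7), with probability tending to one no fresh units are needed.

Together with (S11), this shows that $X'\subset X$ and $Y'\subset Y$ with probability tending to one.

*Step 6: conclusion.* Let $(X'',Y'')$ equal $(X',Y')$ when both inclusions hold, and $(X,Y)$ otherwise. For almost every $h$, the conditional law of $(X'',Y'')$ given $h$ and $(X,Y)$ is a mechanism applied to a null sample. Validity gives $E\phi_N(X'',Y'')\le\alpha$, and hence
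$$E\phi_N(X',Y')\le\alpha+o(1).$$
The left side is an average of powers over $\mathcal C_K\{(1-\varepsilon)\rho_N\}$, so it is at least their infimum. ∎

## S4 Proofs of the remaining results

**Corollary 3.9.** The algebra $\mathcal A$ generates the Borel sets, so $\delta_K\uparrow\delta$. If $\delta>0$, then (3) holds for some fixed $K$, any fixed $\beta$, and all large $n,m$.

If $\delta\le0$, some probability measure $H$ satisfies $H\ge P$ and $H\ge Q$. Draw both samples from $H$, and retain their values with probabilities $dP/dH$ and $dQ/dH$. This null model has the same observed law as $(P,Q)$. ∎

**Remark 3.7.** On two adjacent unit intervals, give $P$ the masses $(1/2+\rho,\ 1/2-s-\rho)$ and $Q$ the masses $(1/2-t,\ 1/2)$, spread uniformly. For small $\rho$, this pair has one crossing and excess $\rho$. Its chi-squared divergence from the pair with $\rho=0$ is $O(\rho^2)$ per unit. If $n/N$ is bounded away from $0$ and $1$ and $\rho=o(\sigma)$, the total variation distance between the two laws of the data tends to zero. At $\rho=0$ the power is at most $\alpha$, by Corollary 3.9. ∎

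**Proposition 3.10.** Let $w$ be a word with $n'$ letters $X$ and $m'$ letters $Y$. Let $\pi(w)$ be the probability that a uniformly random word with $n$ letters $X$ and $m$ letters $Y$ contains $w$ as a subsequence.

If a rank test rejects at $w$, the mechanism that reveals $w$ whenever possible gives it size at least $\pi(w)$. Conversely, the test that rejects only for distinct observed values with word $w$ has size at most $\pi(w)$, as random tie-breaking shows. It remains to compute $\pi(w)$.

We use the classical leftmost embedding argument (Chvátal and Sankoff, 1975; for fixed letter counts, see Atashpendar et al., 2019). A word containing $w$ is obtained in exactly one way by placing a possibly empty run of the opposite letter before each letter of $w$, and then appending an arbitrary word. The generating function of the added letters, with $x$ and $y$ marking $X$ and $Y$, is
$$(1-y)^{-n'}(1-x)^{-m'}(1-x-y)^{-1}.$$
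Thus $\pi(w)$ depends on $w$ only through $n'$ and $m'$, and we may take $w=X^{n'}Y^{m'}$. A word contains this subsequence exactly when at least $n'$ of its first $n'+m-m'$ letters are $X$. The probability of that event is the left side of (4). ∎
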